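# Projection pursuit transport beyond the Gaussian: local convergence, path tracking and a consistent estimator of the Monge map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based methods transport one distribution to another by repeatedly matching a one-dimensional marginal. The classical convergence proof for this iteration needs an isotropic Gaussian target. We treat a dense class of targets, namely smooth positive densities with standard Gaussian tails. The directions may be random, or may nearly maximize the marginal relative entropy. First, the iteration converges to every such target from any source that is close enough in relative entropy, with high probability if the directions are random. Second, $K$ steps follow any smooth path in this class with relative entropy error of order $1/K$, and the composed maps converge to the flow of the path's minimal-energy velocity field. Third, combining this with iterative Markovian fitting gives a consistent estimator of the quadratic optimal transport map, for any absolutely continuous source and any target with finite second moments. With random directions the estimator solves no optimization problem other than sorting, and the number of sorts does not depend on the sample size. The constants depend on the dimension and the distributions, and the third result has no rate.

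## 1 Introduction

An optimal transport map (OTM) is expensive to compute in $\mathbb R^d$, whereas on the line it is obtained by sorting. The projection-based approach exploits this gap. It picks a direction, moves the source along that direction until the projected source equals the projected target, and repeats. Pitié, Kokaram and Dahyot [20] draw the directions at random. The projection pursuit Monge map (PPMM) of Meng, Ke, Zhang, Zhang, Zhong and Ma [17] selects informative directions and uses the composed map as an estimate of the OTM. Three questions arise. Do the iterates reach the target? How many steps are needed? Which map do they produce?

Theorem 3 of [17] asserts convergence to the OTM. Its argument follows the leading eigenvalue of the sliced average variance (SAVE) matrix. That matrix vanishes once the first two moments agree, so it determines neither the limiting law nor the limiting map.

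For an isotropic Gaussian target, each step lowers the relative entropy by exactly the relative entropy of the matched marginal. This identity underlies the convergence theory of [4, 6, 9, 11, 20], and [7] treats the continuous-time flow with the same target. For general targets, Li and Moosmüller [15] use decreasing step sizes and assume that the iterates stay in a compact set with no spurious critical point. Smooth spurious critical points do exist [24]. Thurin, Boyer and Nadjahi [23] obtain rates with decreasing steps, for a Gaussian source and an isotropic Gaussian target. Ito and Dong [12] compare small steps with the averaged flow under a stability assumption. We know of no convergence proof for the full-step iteration that covers a dense class of smooth targets, even locally.

**An illustrative example.** The entropy argument fails already for a correlated Gaussian target. Let the target be the law of $(S,3S+N)$, with $S,N$ independent standard normal. Let the source be its translate by $(m,3m)$. The relative entropy is $m^2/2$, and all of it is visible in the first coordinate. Matching that coordinate leaves the translation $(0,3m)$, whose relative entropy is $9m^2/2$. Thus the most informative step multiplies the entropy by nine, however small $m$ is. The squared length of the translation, however, drops by $m^2$.

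**Our contributions.** For smooth positive targets with standard Gaussian tails, we show that this compensation is a general local phenomenon. Any gain in entropy comes from low frequencies, and finitely many squared linear statistics pay for it. This gives a Lyapunov function near the target, and three results follow.

1. The unmodified iteration converges locally to each such target. If the target is also close to the Gaussian, it converges from every source of finite relative entropy (Theorem 1).
2. If the target moves along a smooth path in this class, one step per time increment tracks it with entropy error of order $1/K$. The limiting motion is the gradient velocity field of the path (Theorem 2).
3. Tracking bridge paths repeatedly gives a consistent estimator of the OTM. Here we assume only finite second moments and an absolutely continuous source (Theorem 3).

The outer loop in the third result is not new. It is the iterative Markovian fitting of Shi et al. [22] and Peluchetti [19], restricted to gradient drifts as in Liu [16]. Its noiseless version has non-optimal fixed points [10]. Our contribution is that one-dimensional matching performs the inner step, which those methods implement by $d$-dimensional regression.

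## 2 Problem setup and methodology

**Optimal transport map.** Let $d\ge2$. Write $\gamma$ for the standard Gaussian law on $\mathbb R^d$, $\sigma$ for the uniform law on the unit sphere, $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. Suppose $\mu,\nu$ have finite second moments and $\mu$ is absolutely continuous. Then there is a unique optimal coupling $\pi^*$. It is the only coupling with cyclically monotone support, and it is the law of $(X,\phi^*(X))$, where $X\sim\mu$ and $\phi^*$ is the OTM [5, 21].

**The projection step.** Let $\mu_\theta$ be the law of $\theta\cdot x$ under $\mu$, with distribution function $F_{\mu_\theta}$. The step from $\mu$ toward $\nu$ in direction $\theta$ is
$$S_\theta(x)=x+g_\theta(\theta\cdot x)\,\theta,\qquad g_\theta(s)=F_{\nu_\theta}^{-1}(F_{\mu_\theta}(s))-s. \tag{1}$$
We write $S_\theta\mu$ for the image of $\mu$. This is the population form of the step in [17].

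**Choice of direction.** We use Huber's projection index $I_\theta=\mathrm{KL}(\mu_\theta|\nu_\theta)$ [11]. Each of the following rules comes with a discrepancy $D=D(\mu|\nu)$.

- **(I) Informative.** Fix $\kappa\in(0,1)$. Put $D=\sup_\theta I_\theta$ and choose any $\theta$ with $I_\theta\ge\kappa D$.
- **(R) Random.** Draw $\theta$ from $\sigma$, independently of the past. Put $D=\int I_\theta\,d\sigma$ and $\kappa=1$.

Under (R), laws of iterates are conditional on the directions. Probabilities in Theorems 1–3 refer to the directions.

**Tracking a path.** Let $L=-\Delta+x\cdot\nabla$, and let $P_t=e^{-tL}$ be the Ornstein–Uhlenbeck (OU) semigroup.

> **Algorithm 1 (path tracking).** Input: a path $(\nu_t)_{0\le t\le1}$, a noise level $\tau\ge0$ and an integer $K$.
>
> Start from $Z_0\sim\nu_0$. For $k=1,\dots,K$:
>
> (a) replace $Z$ by $e^{-\tau/K}Z+(1-e^{-2\tau/K})^{1/2}N$, with a fresh $N\sim\gamma$;
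>
> (b) choose a direction and apply one step (1) toward $\nu_{k/K}$. Call the resulting law $\mu_k$.
>
> Output: the joint law of $Z_0$ and the final point $Z_1$.

**Bridged PPMM.** Fix $\tau,\eta\in(0,1/10)$, and put
$$\alpha_t=\frac{\sinh\tau t}{\sinh\tau},\qquad v_t=\frac{2\sinh(\tau t)\sinh(\tau(1-t))}{\sinh\tau}.$$
Given a coupling $\pi$, let $\tilde\pi$ be $\pi$ conditioned on $\{|x|,|y|\le1/\eta\}$, or the point mass at the origin if this set is null. Define
$$\nu_t^\pi=(1-\eta)\int\mathcal N\big(\alpha_{1-t}x+\alpha_ty,\ (v_t+\eta e^{-2\tau t})\,\mathrm{Id}\big)\,\tilde\pi(dx,dy)+\eta\gamma. \tag{2}$$
This is a mixture of OU bridges between paired points, with a little extra noise and a Gaussian background.

> **Algorithm 2 (bridged PPMM).** Input: $\mu,\nu,\tau,\eta$ and integers $J,K$.
>
> Set $\pi_0=\mu\otimes(\nu P_\tau)$. For $j=1,\dots,J$, let $\pi_j$ be the output of Algorithm 1 for the path $\nu^{\pi_{j-1}}$.
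>
> Output: $\bar\pi=J^{-1}\sum_{j=1}^J\pi_j$.

**Sample version and computational cost.** Take independent i.i.d. samples of size $n$ from $\mu$ and $\nu$, and use rule (R). Apply the OU transition to each target point and pair the samples by index. Thereafter represent each coupling by $n$ pairs, and each $\nu_t^\pi$ by $n$ fresh draws from (2). Step (1) is then a sort. The total cost is $O(JKn(d+\log n))$.

## 3 Theoretical results

Let $\mathcal U$ be the Banach space of functions $w=c+u$, with $c$ constant and $u\in C^{d+6}(\mathbb R^d)$, such that
$$\|w\|_{\mathcal U}=|c|+\max_{|\alpha|\le d+6}\sup_x e^{2|x|^2}|\partial^\alpha u(x)|<\infty .$$

**Assumption 1.** The distribution has the form $w\gamma$ with $w\in\mathcal U$ and $\inf w>0$. We then call it *regular*.

No convexity or smallness is required. For example, $(1-\eta)\rho+\eta\gamma$ is regular for every smooth compactly supported density $\rho$ and every $\eta\in(0,1)$. Regular distributions are therefore dense in $W_2$.

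**Convergence for a fixed target.**

**Theorem 1.** *Let $\nu=w\gamma$ be regular and $H_0=\mathrm{KL}(\mu_0|\nu)<\infty$. Let $\mu_{k+1}=S_{\theta_k}\mu_k$ be the iterates toward $\nu$, and put*
$$\mathcal T=\sup_k\mathrm{KL}(\mu_k|\nu)+\sum_{k\ge0}D(\mu_k|\nu).$$

*(a) There are $t_0,C>0$, depending only on $\nu$ and $\kappa$, with the following property. Under (I), $H_0\le t_0$ implies $\mathcal T\le CH_0$. Under (R), $\mathbb P(\mathcal T>t)\le CH_0/t$ for $0<t\le t_0$.*

*(b) There is $c_0=c_0(d,\kappa)>0$ such that, if $\|w-1\|_{\mathcal U}\le c_0$, then $\mathbb E\sum_kD(\mu_k|\nu)\le2H_0/\kappa$, however large $H_0$ is.*

*Whenever $\sum_kD(\mu_k|\nu)<\infty$, we have $W_2(\mu_k,\nu)\to0$ and $\min_{k<K}D(\mu_k|\nu)=O(1/K)$.*

**Number of steps and the limiting map.** Let $\nu_t=w_t\gamma$ be regular, with $t\mapsto w_t$ in $C^1([0,1];\mathcal U)$. By the Poincaré inequality and the Lax–Milgram lemma, there is $\Phi_t\in H^1(\gamma)$, unique up to a constant, with
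$$\int\nabla\Phi_t\cdot\nabla f\,d\nu_t=\int f\,(\partial_tw_t+\tau Lw_t)\,d\gamma\qquad\text{for all }f\in H^1(\gamma). \tag{3}$$
For $\tau=0$, $\nabla\Phi_t$ is the velocity field of least kinetic energy that produces the path [1].

**Theorem 2.** *Run Algorithm 1 on such a path with $\tau\ge0$ fixed, and let $K\to\infty$.*

*(a) The error $\max_k\mathrm{KL}(\mu_k|\nu_{k/K})$ is $O(1/K)$ under (I) and $O_p(1/K)$ under (R).*

*(b) The output converges in $W_2$ to the law of $(X_0,X_1)$, where*
$$dX_t=(\nabla\Phi_t(X_t)-\tau X_t)\,dt+\sqrt{2\tau}\,dB_t,\qquad X_0\sim\nu_0. \tag{4}$$
*This process has marginals $\nu_t$. If $\tau=0$, the composed map converges in $L^2(\nu_0)$ to the time-one flow map of $\nabla\Phi_t$. Under (R), these limits hold in probability.*

*Part (a) and the $W_2$ limit remain true if the path depends on $K$ and converges to the given path in $C^1([0,1];\mathcal U)$.*

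In particular, take $\tau=0$ and $\nu_t=(1-t)\mu+t\nu$. Then $K$ matching steps carry any regular $\mu$ to any regular $\nu$ with relative entropy error of order $1/K$. No closeness is needed, and the exponent does not depend on $d$.

**Consistency for the optimal transport map.** The next result does not require Assumption 1.

**Theorem 3.** *Let $\mu,\nu$ have finite second moments, with $\mu$ absolutely continuous, and let $\varepsilon>0$. In Algorithm 2 take $\tau$ small enough, then $J$ large enough, then $\eta$ small enough, and then $K$ large enough. Under either rule, with probability at least $1-\varepsilon$,*
$$W_2(\bar\pi,\pi^*)\le\varepsilon\qquad\text{and}\qquad\bar\pi\{(x,y):|y-\phi^*(x)|>\varepsilon\}\le\varepsilon .$$

**Corollary 1.** *For the same $\mu,\nu,\varepsilon$, there are $\tau,J,\eta,K$, independent of $n$, for which the output $\hat\pi_n$ of the sample version satisfies*
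$$\limsup_{n\to\infty}\mathbb P\big(W_2(\hat\pi_n,\pi^*)>\varepsilon\big)\le\varepsilon .$$

Convergence of couplings in $W_2$ implies convergence of their quadratic costs. Hence the same procedure also estimates $W_2(\mu,\nu)$ consistently.

## 4 Extensions

Step (1) commutes with translations and dilations, so in Theorem 1 any isotropic Gaussian can replace $\gamma$. Several further extensions are not proved here. We do not obtain global convergence for a general fixed target, and the informative rule is analyzed only at the population level. Our constants come partly from compactness arguments, so they do not establish the order $K=O(d)$ proposed in [17].

## A Appendix

### A.1 Proof of Theorem 1

**Conventions.** Let $\nu=w\gamma$ be regular, with $w=c+u$. Let $\mathrm{KL}(\mu|\nu)<\infty$ and $\delta=\mu-\nu$, and write $\|\delta\|$ for the mass of $|\delta|$. We may assume $D>0$, since otherwise $\mu=\nu$.

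Constants $C$ depend only on $d$, an upper bound for $\|w\|_{\mathcal U}$ and a lower bound for $\inf w$. Subscripts show any further dependence. The symbol $o(\cdot)$ refers to $\mathrm{KL}(\mu|\nu)\to0$, uniformly in $\theta$, $\mu$ and such $\nu$. Families indexed by $\theta$ are taken jointly measurable.

Call a probability measure on the sphere *admissible* if it is $\sigma$ or, under (I), a point mass. Let $\|m\|_*$ be the supremum norm under (I) and the $L^2(\sigma)$ norm under (R). Then $D=\|\sqrt I\|_*^2\le\mathrm{KL}(\mu|\nu)$, and $\int m^2d\lambda'\le\|m\|_*^2$ for admissible $\lambda'$. The law $\lambda$ of the chosen direction is admissible, and $\int I_\theta\,d\lambda\ge\kappa D$.

Let $\gamma_1$ be the standard normal law on $\mathbb R$, and $h_n$ its orthonormal Hermite polynomials. For $b\ge0$ put
$$\Big\|\sum F_nh_n\Big\|_{\mathcal H^b}^2=\sum(1+n)^bF_n^2 .$$
For $b=1,2$ this is equivalent to the Sobolev norm of $H^b(\gamma_1)$. The form
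$$\mathcal E(f,f')=\int\nabla f\cdot\nabla f'\,d\nu+\int f\,d\nu\int f'\,d\nu$$
is equivalent to the inner product of $H^1(\gamma)$.

The first lemma linearizes a step. Write $\rho$ for the Lebesgue density of $\nu_\theta$, and $\bar w=d\nu_\theta/d\gamma_1$. Put $\Delta_\theta=F_{\mu_\theta}-F_{\nu_\theta}$.

**Lemma 1.** *We can write $d\mu_\theta/d\nu_\theta=1+a_\theta+e_\theta$, with $\int a_\theta\,d\nu_\theta=0$, $\int a_\theta^2\,d\nu_\theta\le3I_\theta$ and $\int|e_\theta|\,d\nu_\theta\le6I_\theta$. Define $G_\theta$ by $(\rho G_\theta')(s)=\int_{-\infty}^sa_\theta\rho$ and $\int G_\theta\,d\nu_\theta=0$. Put $E_\theta=\int (G_\theta')^2d\nu_\theta$. Then:*

*(a) $\|G_\theta\|_{\mathcal H^2}^2\le CI_\theta$ and $\int G_\theta a_\theta\,d\nu_\theta=-E_\theta$.*

*(b) $\|\Delta_\theta-\rho G_\theta'\|_\infty\le6I_\theta$ and $\|\rho G_\theta'\|_\infty\le C(E_\theta I_\theta)^{1/4}$.*

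*(c) $\int g_\theta^2\,d\mu_\theta\le CI_\theta$. Also $|g_\theta-G_\theta'|\le C_rI_\theta$ on $[-r,r]$ whenever $I_\theta\le1/C_r$.*

*(d) For fixed $\psi$ with bounded first and second derivatives,*
$$\int(\psi\circ S_\theta-\psi)\,d\mu=\mathcal E\big(G_\theta(\theta\cdot x),\psi\big)+o(\sqrt{I_\theta}).$$

*Proof.* Let $h=d\mu_\theta/d\nu_\theta$. We have $h\log h-h+1\ge\frac13\min\{(h-1)^2,|h-1|\}$. Split $h-1$ according to whether $h\le2$, and center the first part. This gives the decomposition.

(a) The function $k=\bar wG_\theta'$ solves $k'-sk=a_\theta\bar w$. If $a_\theta\bar w=\sum_{n\ge1}c_nh_n$, the condition at $-\infty$ selects $k=-\sum c_nh_{n-1}/\sqrt n$. Thus $\|k\|_{\mathcal H^1}^2\le CI_\theta$. Since $1/\bar w$ and $\bar w'$ are bounded, the norm bound follows. The identity is Gaussian integration by parts.

(b) The first bound is immediate. The second follows from $\|\rho G_\theta'\|_\infty^2\le2\int|\rho G_\theta'||a_\theta|\rho$.

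(c) The law $\nu_\theta$ is a bounded perturbation of $\gamma_1$. It therefore satisfies a logarithmic Sobolev inequality, and hence Talagrand's inequality $W_2^2\le C\,\mathrm{KL}$ [18]. This is the first bound. For the second, expand $F_{\nu_\theta}^{-1}$ around $F_{\nu_\theta}(s)$, and use (b) and Pinsker's bound $\|\Delta_\theta\|_\infty^2\le I_\theta$.

(d) By (c), the left side is $\int g_\theta\,\theta\cdot\nabla\psi\,d\mu+O(I_\theta)$. Compare this with $\int G_\theta'\,\theta\cdot\nabla\psi\,d\nu$. The region $|\theta\cdot x|>r$ contributes at most $C_\psi\sqrt{I_\theta}\,(\nu_\theta(|s|>r)+\|\delta\|)^{1/2}$ to each. On the remaining region they differ by at most $C_{r,\psi}(I_\theta+\sqrt{I_\theta}\|\delta\|)$. Let $\mathrm{KL}(\mu|\nu)\to0$, and then $r\to\infty$. ∎

**Spaces of ridge functions.** We use variation spaces in the spirit of Barron [2]. An *atom* of order $b$ is a function $\int F_\theta(\theta\cdot x)\,\lambda'(d\theta)$, with $\lambda'$ admissible and $\int\|F_\theta\|_{\mathcal H^b}^2d\lambda'\le1$. We call the $F_\theta$ its profiles. Let $\mathcal B^b$, with norm $\|\cdot\|_{(b)}$, be the Banach space whose unit ball is the closed convex hull of these atoms in $L^2(\gamma)$.

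An operator that is bounded on $L^2(\gamma)$ can be estimated on $\mathcal B^b$ by testing atoms. Both $L$ and the orthogonal projection $\Pi_M$ onto polynomials of degree at most $M$ act on the profiles. Hence $\Pi_M$ is a contraction on $\mathcal B^b$, and
$$\|f-\Pi_Mf\|_{(b)}\le M^{-b'/2}\|f\|_{(b+b')},\qquad\|(1+L)^{-1}f\|_{(b+2)}\le\|f\|_{(b)},\qquad\|f\|_{H^1(\gamma)}\le\|f\|_{(1)}. \tag{5}$$

Every polynomial is a $\sigma$-integral of polynomial profiles whose coefficients are continuous in $\theta$. Indeed, a linear functional that annihilates all such integrals annihilates every $(\theta\cdot x)^j$, and these span the polynomials.

Call $\psi$ *tame* if $\psi=\int F_\theta(\theta\cdot x)\,d\sigma$ with $F_\theta,F_\theta',F_\theta''$ bounded uniformly in $\theta$. By Pinsker's inequality,
$$\Big|\int\psi\,d\delta\Big|\le C_\psi\sqrt D. \tag{6}$$
If $f(x)=\int\hat f(\xi)e^{i\xi\cdot x}d\xi$ is real and $\hat f\in L^1$, polar coordinates give
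$$f=\int F_\vartheta(\vartheta\cdot x)\,\sigma(d\vartheta),\qquad F_\vartheta(s)=|\mathbb S^{d-1}|\,\mathrm{Re}\int_0^\infty\hat f(r\vartheta)e^{irs}r^{d-1}dr. \tag{7}$$
Thus a function whose derivatives up to order $d+4$ are integrable is tame.

**Lemma 2.** *Let $0\le b\le4/3$.*

*(a) Let $\lambda'$ be admissible and $\sum_{|\alpha|\le d+4}\|\partial^\alpha z_\theta\|_{L^1}\le1$. Put $f=\int z_\theta(x)k_\theta(\theta\cdot x)\,\lambda'(d\theta)$ and $[k]_b^2=\int\|k_\theta\|_{H^b(\mathbb R)}^2d\lambda'$. Then*
$$\Big|\int f\,d\delta\Big|\le C\sqrt D\,[k]_{2/3},\qquad\|f\|_{(b)}\le C[k]_{b+2/3}.$$

*(b) If $|\partial^\alpha z|\le Ce^{-|x|^2}$ for $|\alpha|\le d+4$, then multiplication by $z$ is bounded from $\mathcal B^{b+2/3}$ to $\mathcal B^b$.*

*Proof.* For $m\ge0$ on the sphere, put
$$\mathcal Mm(y)=\int m(\xi/|\xi|)(1+|\xi-y|)^{-d-2}d\xi .$$
For every real $r$ we have $\int\mathcal Mm(r\theta)^2\lambda'(d\theta)\le C\|m\|_*^2$. This is immediate under (I). Under (R) it follows from Jensen's inequality and rotation invariance.

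Now use $|\hat z_\theta(\xi)|\le C(1+|\xi|)^{-d-4}$ and $(1+|\xi|)^b\le(1+|r|)^b(1+|\xi-r\theta|)^2$. We obtain
$$\begin{aligned}\int m(\xi/|\xi|)(1+|\xi|)^b|\hat f(\xi)|\,d\xi&\le C\iint(1+|r|)^b|\hat k_\theta(r)|\,\mathcal Mm(r\theta)\,dr\,\lambda'(d\theta)\\&\le C\|m\|_*[k]_{b+2/3}.\end{aligned} \tag{8}$$
The last step is Cauchy–Schwarz, with $\int(1+|r|)^{-4/3}dr<\infty$.

Since $|\int e^{ir\vartheta\cdot x}d\delta|\le\sqrt{2I_\vartheta}$, the choice $m=\sqrt I$, $b=0$ proves the first bound in (a).

The squared moduli of the Hermite coefficients of $e^{irs}$ are the Poisson probabilities with mean $r^2$. Hence $\|e^{irs}\|_{\mathcal H^b}\le C(1+|r|)^b$. By (8), the profiles in (7) satisfy $\int m(\vartheta)\|F_\vartheta\|_{\mathcal H^b}\,d\sigma\le C\|m\|_*[k]_{b+2/3}$. Take $m=1$ under (I), and use $L^2(\sigma)$ duality under (R). This proves the second bound.

For (b), put $s=\theta\cdot x$ and write $zF(s)=(ze^{s^2/2})(e^{-s^2/2}F(s))$. Multiplication by $e^{-s^2/2}$ is bounded from $\mathcal H^a$ to $H^a(\mathbb R)$ for $a=0$ and $a=2$, and hence for intermediate $a$ by interpolation. Apply (a) to each atom. ∎

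From now on put $E=\int E_\theta\,d\lambda$. Lemma 1 gives $E\le CD$.

**Lemma 3.** *With $\beta=\|u\|_{\mathcal U}$,*
$$\int\mathrm{KL}(S_\theta\mu|\nu)\,d\lambda\le\mathrm{KL}(\mu|\nu)-\kappa D+C\beta\big(E^{1/6}D^{5/6}+D\|\delta\|\big).$$

*Proof.* Use coordinates $s=\theta\cdot x$ and $y\in\theta^\perp$. Put $T(s)=s+g_\theta(s)$ and $R(s,y)=\log\bar w(s)-\log w(s,y)$. Under $\nu$, the conditional law of $y$ has density $e^{-R(s,y)}$ with respect to the Gaussian.

The map $T$ is injective off a $\mu_\theta$-null set. Thus $S_\theta\mu$ has marginal $\nu_\theta$, and its conditional law at $T(s)$ is that of $\mu$ at $s$. The chain rule gives
$$\mathrm{KL}(S_\theta\mu|\nu)-\mathrm{KL}(\mu|\nu)=-I_\theta+\int\big[R(T(s),y)-R(s,y)\big]\,d\mu. \tag{9}$$

We have $|\partial_sR|+|\partial_s^2R|\le C\beta e^{-2s^2}$. As a function of the quantile $F_{\nu_\theta}(s)$, $R$ therefore has first and second derivatives bounded by $C\beta$. The step shifts this quantile by $\Delta_\theta(s)$. So the integrand in (9) is $\Delta_\theta\,\partial_sR/\rho+O(\beta\|\Delta_\theta\|_\infty^2)$.

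Because $e^{-R}$ is a probability density in $y$, the function $\partial_sR$ has conditional mean zero under $\nu$. We may thus integrate the first term against $\delta$. By Lemma 1(b), the integral in (9) equals
$$\int G_\theta'\,\partial_sR\,d\delta+O\big(\beta E_\theta^{1/4}I_\theta^{3/4}+\beta I_\theta\|\delta\|\big).$$
Here we used $\|\Delta_\theta\|_\infty^2\le\sqrt{I_\theta}\,\|\rho G_\theta'\|_\infty+6I_\theta\|\delta\|$.

Next, $\partial_sR=(\log\bar w)'(s)-\theta\cdot\nabla\log w$. The first part depends only on $s$. It contributes at most $C\beta\|\rho G_\theta'\|_\infty\sqrt{I_\theta}$, which is absorbed in the error above.

For the second part apply Lemma 2(a) with $z_\theta=e^{s^2/2}\theta\cdot\nabla\log w$ and $k_\theta=e^{-s^2/2}G_\theta'$. The required norms of $z_\theta$ are at most $C\beta$. Also $\|k_\theta\|_{L^2}^2\le CE_\theta$ and $\|k_\theta\|_{H^1}^2\le CI_\theta$. Interpolation and Hölder's inequality give $[k]_{2/3}\le CE^{1/6}D^{1/3}$.

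Finally, integrate (9) over $\lambda$ and use $E^{1/4}D^{3/4}\le CE^{1/6}D^{5/6}$. ∎

It remains to find statistics whose decrease controls $E$. We construct them by the classical stability argument for projection methods [13], carried out in the spaces $\mathcal B^b$.

**Lemma 4.** *Given a regular $\nu$ and $\varepsilon>0$, there are tame $\psi_1,\dots,\psi_q$ such that*
$$\Big\|f-\sum_i\mathcal E(f,\psi_i)\psi_i\Big\|_{(0)}\le\varepsilon\|f\|_{(2)}\quad(f\in\mathcal B^2),\qquad\sum_i\mathcal E(f,\psi_i)^2\le\tfrac32\mathcal E(f,f)\quad(f\in H^1(\gamma)).$$
*The same functions work for the form $\mathcal E$ of every target in a $\mathcal U$-neighborhood of $\nu$.*

*Proof.* Put $\omega=\sqrt w$ and $V=L\omega/\omega$. Integration by parts gives
$$\mathcal E(p/\omega,p'/\omega)=\langle(L-V+\omega\otimes\omega)p,p'\rangle_{L^2(\gamma)}.$$
Write this operator as $(1+L)(1+\mathcal K)$, where $\mathcal K=(1+L)^{-1}(\omega\otimes\omega-V-1)$.

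Lemma 2(b) applies to $V$ and to $\omega^{\pm1}-c^{\pm1/2}$. By (5), $\mathcal K$ is bounded from $\mathcal B^{2/3}$ to $\mathcal B^2$. Hence $\Pi_M\mathcal K\to\mathcal K$ in operator norm on $\mathcal B^{2/3}$, and $\mathcal K$ is compact there.

If $(1+\mathcal K)p=0$, then $p\in\mathcal B^2$ and $\mathcal E(p/\omega,p/\omega)=0$, so $p=0$. By the Fredholm alternative, $1+\mathcal K$ is invertible on $\mathcal B^{2/3}$. The operators $1+\Pi_M\mathcal K$ therefore have uniformly bounded inverses for large $M$.

Let $f_M$ be the $\mathcal E$-orthogonal projection of $f\in\mathcal B^2$ onto
$$\mathcal V_M=\{p/\omega:\ p\text{ a polynomial of degree at most }M\}.$$
The remainder $r=\omega(f-f_M)$ satisfies $\Pi_M(1+\mathcal K)r=0$ and $(1-\Pi_M)r=(1-\Pi_M)(\omega f)$. Adding these gives $(1+\Pi_M\mathcal K)r=(1-\Pi_M)(\omega f)$. Consequently
$$\|f-f_M\|_{(0)}\le C\|r\|_{(2/3)}\le C_\nu M^{-1/3}\|\omega f\|_{(4/3)}\le C_\nu M^{-1/3}\|f\|_{(2)}.$$
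For large $M$, an $\mathcal E$-orthonormal basis of $\mathcal V_M$ thus satisfies the two inequalities with constants $\varepsilon/2$ and $1$.

Each basis element is a polynomial plus a tame function. Cutting off the polynomial profiles smoothly approximates it in $\mathcal B^1$ by tame functions. The basis is finite, so the stated inequalities survive this replacement and a small change of $w$. ∎

**Lemma 5.** *For these functions put $Q(\mu)=\sum_i(\int\psi_i\,d(\mu-\nu))^2$. Then*
$$\int Q(S_\theta\mu)\,d\lambda\le Q(\mu)-\tfrac12E+C\varepsilon D+o(D),$$
*where $C$ does not depend on $\varepsilon$ or on the $\psi_i$.*

*Proof.* Put $G=\int G_\theta(\theta\cdot x)\,d\lambda$ and $\psi=\sum_i\mathcal E(G,\psi_i)\psi_i$. Then $\|G\|_{(2)}\le C\sqrt D$ and $\|\psi-G\|_{(0)}\le C\varepsilon\sqrt D$. Expand the squares in $Q$, using Lemma 1(d), (6) and the second inequality of Lemma 4. This gives
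$$\int Q(S_\theta\mu)\,d\lambda-Q(\mu)\le2\int\psi\,d\delta+\tfrac32E+o(D).$$
It suffices to prove
$$\int\psi\,d\delta\le-E+C\varepsilon D+o(D). \tag{10}$$

The law $\mu$ may lack high moments, so we truncate. Let $r=\log(1/D)$ and $\ell(f)=\int_{|x|\le r}f\,d\delta$. The splitting in Lemma 1 gives $\mu_\theta(A)\le2\nu_\theta(A)+3I_\theta$ for every Borel set $A$. Averaging over $\sigma$ with $A=\{|s|>t/2\}$ yields
$$|\delta|(|x|>t)\le Ce^{-t^2/C}+CD. \tag{11}$$

Fix $M$ and put $N_\theta^2=D+I_\theta$. We claim that, uniformly over profiles with $|F(s)|\le(1+|s|)^M$,
$$\ell(F(\theta\cdot x))=\int Fa_\theta\,d\nu_\theta+o(N_\theta). \tag{12}$$
Put $r'=\log(1/N_\theta^2)\le r$, and make four changes in turn.

- Replace $F$ by $F\mathbf 1_{|s|\le r'}$. By (11) this costs at most $C_M(e^{-r'^2/C}+r^MD)$.
- Remove the restriction $|x|\le r$. This costs at most $C_Mr^MD$.
- Discard $e_\theta$. This costs at most $C_Mr'^MI_\theta$.
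- Restore the tail of $F$ in the integral against $a_\theta$. This costs $o(\sqrt{I_\theta})$.

Each cost is $o(N_\theta)$, which proves (12).

Integrate (12) against admissible measures $\lambda'$, noting that $\int N_\theta^2\,d\lambda'\le2D$. We obtain three estimates.

First, $|\ell(\Pi_Mf)|\le(C+o(1))\sqrt D\,\|f\|_{(0)}$, with $C$ independent of $M$. This holds for atoms, and $\ell\circ\Pi_M$ is continuous on $L^2(\gamma)$.

Second, Lemma 1(a) gives $|\ell(\Pi_MG)+E|\le CD/M+o(D)$.

Third, the profiles of $\psi$ and their first two derivatives are bounded by $C'\sqrt D$, where $C'$ depends on the $\psi_i$ but not on $M$. With (11), this gives $|\int\psi\,d\delta-\ell(\Pi_M\psi)|\le CC'D/M+o(D)$.

Write $\Pi_M\psi=\Pi_MG+\Pi_M(\psi-G)$ and choose $M\ge(1+C')/\varepsilon$. The three estimates give (10). ∎

**Lemma 6.** *Every regular distribution has a $\mathcal U$-neighborhood, a number $\varepsilon_0>0$ and finitely many tame functions $\psi_i$ with the following property. Put*
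$$\Lambda(\mu|\nu)=\mathrm{KL}(\mu|\nu)+\sum_i\Big(\int\psi_i\,d(\mu-\nu)\Big)^2 .$$
*If $\nu$ lies in the neighborhood and $\mathrm{KL}(\mu|\nu)\le\varepsilon_0$, then*
$$\int\Lambda(S_\theta\mu|\nu)\,d\lambda\le\Lambda(\mu|\nu)-\tfrac\kappa2D.$$

*Proof.* By Young's inequality, choose $A$ so that the term $C\beta E^{1/6}D^{5/6}$ in Lemma 3 is at most $\kappa D/8+AE/2$. Then choose $\varepsilon$ in Lemma 5 with $AC\varepsilon\le\kappa/8$.

Add $A$ times Lemma 5 to Lemma 3. The terms in $E$ cancel, and the total change is at most $-3\kappa D/4+o(D)$. Take $\varepsilon_0$ small, and absorb $\sqrt A$ into the $\psi_i$. ∎

**Proof of Theorem 1.** Put $Y_k=\Lambda(\mu_k|\nu)+\frac\kappa2\sum_{j<k}D(\mu_j|\nu)$. By (6), $Y_0\le C_\nu H_0$. Also $\mathcal T\le(1+2/\kappa)\sup_kY_k$.

Under (I), Lemma 6 shows that $Y_k$ is nonincreasing if $Y_0\le\varepsilon_0$. Under (R), $Y_k$ stopped on first exceeding $\varepsilon_0$ is a nonnegative supermartingale. Hence $\mathbb P(\sup_kY_k>t)\le Y_0/t$ for $t\le\varepsilon_0$. This proves (a).

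For (b), the last term in Lemma 3 is at most $C\beta D$ for every $\mu$. Take $c_0$ so small that $C\beta\le\kappa/2$, and sum over $k$.

Finally, suppose $D(\mu_k|\nu)\to0$. Lemma 1(c) gives $\int W_2^2((\mu_k)_\theta,\nu_\theta)\,d\sigma\to0$. So the second moments converge, and every weak limit has the projections of $\nu$. Hence $W_2(\mu_k,\nu)\to0$. ∎

### A.2 Proof of Theorem 2

All bounds below are uniform over paths in a small $C^1$-neighborhood of the given path. This also covers paths that depend on $K$. Constants may now depend on the given path, $\tau$ and $\kappa$.

**Part (a).** Cover the path by finitely many neighborhoods from Lemma 6. Combine their functionals by a smooth partition of unity in $t$. We obtain
$$\Lambda_t(\mu)=\mathrm{KL}(\mu|\nu_t)+\sum_i\chi_i(t)\Big(\int\psi_i\,d(\mu-\nu_t)\Big)^2,$$
with finitely many smooth weights $\chi_i\ge0$. It satisfies Lemma 6 with a single $\varepsilon_0$.

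Put $h=1/K$ and $t=kh$. Suppose that $\Lambda_t(\mu_k)\le\varepsilon_0/2$ and that $K$ is large. Let $\mu^-=\mu_kP_{\tau h}$ and $D_{k+1}=D(\mu^-|\nu_{t+h})$.

Consider $\zeta=\log(P_{\tau h}w_t/w_{t+h})$. We have $P_rw-w=-\int_0^rP_sLw\,ds$ and $\partial^\alpha P_s=e^{-|\alpha|s}P_s\partial^\alpha$. Hence $\zeta$ is a constant of size $O(h)$, plus a function whose derivatives up to order $d+4$ are bounded by $Che^{-|x|^2/2}$. So $\zeta/h$ is tame with uniform bounds.

By data processing, Jensen's inequality $\int\zeta\,d\nu_{t+h}\le0$, and (6),
$$\mathrm{KL}(\mu^-|\nu_{t+h})=\mathrm{KL}(\mu^-|\nu_tP_{\tau h})+\int\zeta\,d\mu^-\le\mathrm{KL}(\mu_k|\nu_t)+Ch\min\{1,\sqrt{D_{k+1}}\}.$$
In particular, Lemma 6 applies to $\mu^-$.

Next, $|P_{\tau h}\psi_i-\psi_i|\le Ch(1+|x|)$, and the entropy bound controls $\int|x|\,d\mu_k$. So each linear statistic changes by $O(h)$ when $(\mu_k,\nu_t)$ is replaced by $(\mu^-,\nu_{t+h})$. Its new value is $O(\sqrt{D_{k+1}})$ by (6), and its weight changes by $O(h)$. Therefore
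$$\Lambda_{t+h}(\mu^-)\le\Lambda_t(\mu_k)+Ch\sqrt{D_{k+1}}+Ch^2 .$$
Lemma 6 and Young's inequality now give
$$\mathbb E\big[\Lambda_{t+h}(\mu_{k+1})\mid\text{past}\big]\le\Lambda_t(\mu_k)-\tfrac\kappa4D_{k+1}+C_1h^2 .$$

Argue as in Theorem 1 with
$$Y_k=\Lambda_{kh}(\mu_k)+\tfrac\kappa4\sum_{j\le k}D_j+C_1h^2(K-k),\qquad Y_0=C_1h .$$
Let $I_k$ be the index of the direction used at step $k$. Its conditional mean is at most $D_k$, so the stopped sum of the $I_k$ has mean $O(h)$. We conclude that
$$\max_k\mathrm{KL}(\mu_k|\nu_{k/K})+\sum_{k=1}^KI_k\le A/K \tag{13}$$
holds for large $K$ with a fixed $A$ under (I). Under (R), for each $A$ and large $K$, it holds with probability at least $1-C/A$. This proves (a).

**Part (b).** It suffices to treat deterministic direction sequences that satisfy (13) with a fixed $A$. Realize step (a) of Algorithm 1 by a Brownian motion, so that
$$Z_t=Z_0-\tau\int_0^tZ_s\,ds+\sqrt{2\tau}\,B_t+U_t .$$
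Here $U_t$ is the sum of the projection jumps up to time $t$.

By Lemma 1(c), the expected sum of squared jumps is at most $CA/K$. The linear interpolation of $U$ thus has bounded expected $H^1$ energy, and its uniform distance from $U$ tends to zero in probability. So $(Z,B,U)$ is tight, with continuous limits. Pass to a subsequence and a Skorokhod representation in which $Z\to X$ uniformly. The limiting $B$ is a Brownian motion for the joint filtration, and (13) gives $X_t\sim\nu_t$.

Let $G_k$ be the function of Lemma 1 at step $k$. Put
$$b^K(t,x)=KG_k'(\theta_k\cdot x)\,\theta_k\qquad\text{for }(k-1)/K<t\le k/K .$$
These fields are gradients. By Lemma 1(a) and (13), they are bounded in $L^2(dt\otimes\gamma)$. By the one-dimensional Sobolev embedding, they are also bounded in $L^2([0,1];C^{1/2})$ on every ball. A subsequence converges weakly to a gradient field $b$ with the same bounds.

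On the event $\sup_t|Z_t|\le r$, Lemma 1(c) lets us replace every $g_{\theta_k}$ by $G_k'$, at a total cost of at most $C_rA/K$. Thus
$$U_t=\int_0^tb^K(s,X_s)\,ds+o(1)\longrightarrow\int_0^tb(s,X_s)\,ds .$$
For the last limit, approximate $X$ by a step function and average the fields over small balls. The Hölder bound controls both errors uniformly in $K$, and weak convergence applies to what remains.

Hence $X$ solves (4) with $b$ in place of $\nabla\Phi$. By Itô's formula, $b_t$ satisfies (3) for almost every $t$ and all $f\in C_c^\infty$. These functions are dense in $H^1(\gamma)$, and $b_t$ is the gradient of a function in $H^1(\gamma)$. Therefore $b_t=\nabla\Phi_t$.

By interior elliptic regularity, $\nabla\Phi_t$ is locally Lipschitz, uniformly in $t$. So (4) has a unique solution, and the whole sequence of couplings converges weakly. Their marginals converge in $W_2$, by (13) and Talagrand's inequality. Hence the couplings converge in $W_2$.

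If $\tau=0$ and the path is fixed, the first marginal is fixed and the limit lies on a graph. The maps then converge in $\nu_0$-probability, by Lusin's theorem. Convergence of second moments upgrades this to $L^2(\nu_0)$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

Let $\mathbf R^m$ be the law of $dX=-\tau X\,dt+\sqrt{2\tau}\,dB$ on $[0,1]$, started from $m$. For a path law $\mathbf P$ with initial law $m$, put $\mathcal A(\mathbf P)=\mathrm{KL}(\mathbf P|\mathbf R^m)$. This functional is convex, by joint convexity of relative entropy.

Let $\mathrm{Br}(\pi)$ be the mixture of OU bridges with endpoint law $\pi$, and put $\mathcal A(\pi)=\mathcal A(\mathrm{Br}(\pi))$. If $\mathbf P$ has endpoint law $\pi$, the chain rule gives
$$\mathcal A(\mathbf P)=\mathcal A(\pi)+\mathrm{KL}(\mathbf P|\mathrm{Br}(\pi)). \tag{14}$$

We use Föllmer's representation [8, 14]. If $\mathcal A(\mathbf P)<\infty$, then under $\mathbf P$ we have $dX=(b_t-\tau X)\,dt+\sqrt{2\tau}\,dB$, for an adapted $b$ with $\mathbb E\int|b_t|^2dt=4\tau\mathcal A(\mathbf P)$. Conversely, the law of any solution of such an equation satisfies $4\tau\mathcal A\le\mathbb E\int|b_t|^2dt$.

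Let $\mathcal O_\tau$ be the set of couplings $\pi$ of $\mu$ and $\nu P_\tau$ such that
$$\pi^{\otimes m}\Big\{\sum_{i=1}^mx_i\cdot(y_{i+1}-y_i)>a\Big\}\le e^{-a/(2\sinh\tau)} \tag{15}$$
for all $m\ge2$ and $a>0$, where $y_{m+1}=y_1$. This cyclic estimate is taken from Bernton, Ghosal and Nutz [3].

**Lemma 7.** *(a) Let $\mathbf M_n$ be Markov path laws with endpoint laws $\pi_n$, whose marginals converge in $W_2$ to $\mu$ and $\nu P_\tau$. If $\mathrm{KL}(\mathbf M_n|\mathrm{Br}(\pi_n))\to0$, then the $W_2$ distance from $\pi_n$ to $\mathcal O_\tau$ tends to zero.*

*(b) As $\tau\to0$, $\sup_{\pi\in\mathcal O_\tau}W_2(\pi,\pi^*)\to0$.*

*Proof.* (a) The sequence $\pi_n$ is precompact in $W_2$. Pass to a subsequence with limit $\pi$, and fix $0<s<1/2$.

Given the endpoints, $(X_s,X_{1/2},X_{1-s})$ is a nondegenerate Gaussian vector. By Scheffé's lemma and Pinsker's inequality, its density under $\mathbf M_n$ converges in $L^1$ to its density under $\mathrm{Br}(\pi)$. Conditional independence is preserved by such limits. So under $\mathrm{Br}(\pi)$, the variables $X_s$ and $X_{1-s}$ are independent given $X_{1/2}$.

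Let $p(x,y)$ be their joint density, and let $q_t$ be the transition density of $\mathbf R$ over time $t$. The density of the triple is the positive continuous function
$$p(x,y)\,\frac{q_{1/2-s}(x,z)\,q_{1/2-s}(z,y)}{q_{1-2s}(x,y)} .$$
Conditional independence forces $p/q_{1-2s}$ to factor. Hence
$$p(x,y)=f_1(x)f_2(y)\exp\frac{x\cdot y}{2\sinh(\tau(1-2s))}.$$

On the event in (15), a cyclic shift of the $y_i$ multiplies $p^{\otimes m}$ by at least $e^{a/(2\sinh\tau)}$. Integrating proves (15) for $p$. The event is open, so letting $s\to0$ proves (15) for $\pi$.

(b) As $\tau\to0$, such couplings are precompact in $W_2$. Any limit couples $\mu$ and $\nu$, and gives mass zero to each open event in (15). Its support is therefore cyclically monotone, so it equals $\pi^*$. ∎

**Proof of Theorem 3.**

*Step 1: the limit $K\to\infty$.* The Gaussian laws under the integral in (2) have bounded means and variances in a compact subset of $(0,1/5)$. Their densities relative to $\gamma$ thus define a continuous map from the compact set of pairs $(x,y)$ into $C^1([0,1];\mathcal U)$. So $\nu^\pi$ is a regular path, and it depends continuously on $\tilde\pi$ in the weak topology.

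Define ideal iterates by $\pi_0^\infty=\pi_0$ and the following recursion. Let $\mathbf M_j$ be the Markov law (4) for the path $\nu^{\pi_{j-1}^\infty}$, and let $\pi_j^\infty$ be its endpoint law. Let $r_j$ be the mass that the truncation removes from $\pi_j^\infty$.

Fix $\tau$ and $J$, and let $\eta\to0$. By induction on $j\le J$, we have $r_j\to0$, and the marginals of $\pi_j^\infty$ converge in $W_2$ to $\mu$ and $\nu P_\tau$. Indeed, conditioning changes the law by $O(r_j)$ in total variation and multiplies second moments by at most $(1-r_j)^{-1}$. The added noise and the background both vanish. Since $\mu$ has a density, the first marginals also converge in total variation.

For small $\eta$, the truncation set therefore has positive mass. For $j\ge1$ its boundary is null, because the marginals have densities. Apply Theorem 2 inductively. It gives $\pi_j\to\pi_j^\infty$ in $W_2$, in probability, as $K\to\infty$. Under (R), one passes to almost surely convergent subsequences and conditions on the earlier rounds. The first marginals converge in total variation too.

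*Step 2: the action decreases.* Fix $j$, and write $\pi=\pi_{j-1}^\infty$ and $r=r_{j-1}$. Define a path law $\mathbf P$ as follows. With probability $1-\eta$, draw a path from $\mathrm{Br}(\tilde\pi)$ and add $\sqrt\eta\,e^{-\tau t}N$, with $N\sim\gamma$. Otherwise draw a stationary OU path.

The marginals of $\mathbf P$ are $\nu_t^\pi$. Adding $e^{-\tau t}z$ for a fixed $z$ preserves $\mathcal A$. So convexity gives $\mathcal A(\mathbf P)\le\mathcal A(\tilde\pi)$.

Let $b$ be the Föllmer drift of $\mathbf P$. Itô's formula and (3) give, for almost every $t$,
$$\mathbb E[b_t\cdot\nabla f(X_t)]=\int\nabla\Phi_t\cdot\nabla f\,d\nu_t^\pi\qquad(f\in C_c^\infty).$$
Letting $f\to\Phi_t$ in $H^1(\gamma)$ yields $\int|\nabla\Phi_t|^2d\nu_t^\pi\le\mathbb E|b_t|^2$. Hence $\mathcal A(\mathbf M_j)\le\mathcal A(\mathbf P)$.

Conditioning on the indicator of the truncation set raises $\mathcal A$, on average, by the mutual information between that indicator and $y$ given $x$. This is at most the binary entropy $\mathsf h(r)$. So $(1-r)\mathcal A(\tilde\pi)\le\mathcal A(\pi)+\mathsf h(r)$.

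Put $d_j=\mathrm{KL}(\mathbf M_j|\mathrm{Br}(\pi_j^\infty))$. By (14),
$$\mathcal A(\pi_j^\infty)+d_j\le\frac{\mathcal A(\pi_{j-1}^\infty)+\mathsf h(r_{j-1})}{1-r_{j-1}} .$$
By convexity and the Gaussian entropy formula, $\mathcal A(\pi_0)\le(4\tau)^{-1}\iint|x-y|^2d\mu\,d\nu<\infty$. All the actions above are therefore finite, by induction. Summing gives
$$\limsup_{\eta\to0}\sum_{j=1}^Jd_j\le\mathcal A(\pi_0). \tag{16}$$

*Step 3: conclusion.* Fix $\tau$ and $\varepsilon'>0$. By Lemma 7(a) there is $a>0$, independent of $J$, with the following property. For small $\eta$, every round with $d_j\le a$ has $\pi_j^\infty$ within $\varepsilon'$ of $\mathcal O_\tau$.

By (16), at most $(\mathcal A(\pi_0)+1)/a$ rounds have $d_j>a$. Their distances to $\pi^*$ are bounded in terms of the second moments. Convexity of $W_2^2$ now gives
$$\limsup_{J\to\infty}\ \limsup_{\eta\to0}\ W_2\Big(\frac1J\sum_{j=1}^J\pi_j^\infty,\ \pi^*\Big)\le\sup_{\pi\in\mathcal O_\tau}W_2(\pi,\pi^*).$$
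Lemma 7(b) and Step 1 prove the first assertion.

By Lusin's theorem, $\phi^*$ agrees with a continuous function off a set of arbitrarily small $\mu$-measure. The first marginal of $\bar\pi$ converges to $\mu$ in total variation, and $\bar\pi$ converges weakly to $\pi^*$. This proves the second assertion. ∎

**Proof of Corollary 1.** Fix parameters from Theorem 3 with tolerance $\varepsilon/2$. Take $K$ so large that, with probability at least $1-\varepsilon/2$, every truncation set has positive population mass. Condition on directions for which this holds.

We check that each of the finitely many operations preserves $W_2$ convergence, in probability, of the empirical law of the pairs. For drawing from (2) and for adding independent noise, this follows from the law of large numbers and the continuity in Step 1. For truncation, it follows from the law of large numbers in the first round, and from the null boundary afterwards.

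For a sort, the population projections have densities, because their relative entropies are finite. So the empirical distribution functions converge uniformly. The empirical target quantiles converge locally uniformly on $(0,1)$, since the target density is positive. This gives weak convergence of the pairs. Second moments converge too, because the new coordinate is a permutation of the projected target sample and the other coordinates are unchanged.

Thus $W_2(\hat\pi_n,\bar\pi)\to0$ in probability, and the claim follows. ∎
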